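\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\begin{document}
\begin{frontmatter}

\title{A First-Order Convergence Proof for a Hamiltonian-Based
Optimal Control Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the convergence theorem of Hale, Wardi,
Jaleel, and Egerstedt for their Hamiltonian-based algorithm on relaxed controls.
The theorem concerns finite-horizon problems with a free final state and a
compact control set, and asserts that the violation of the Maximum Principle
tends to zero along the iterates. The proof uses one integration by parts, the
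mean value theorem, and the Bellman-Gronwall inequality, and it differentiates
neither the state nor the cost with respect to the control. It assumes only that
the dynamics grow at most linearly in the state, and that the dynamics, the
running cost, and their first derivatives in the state are jointly continuous.
The second derivatives and Lipschitz conditions of the original statement are
not needed.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider the problem of steering the system
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad x(0)=x_0\in R^n,
\end{equation}
over a fixed horizon $[0,T]$ so as to minimize
\begin{equation}\label{eq:cost}
J:=\int_0^T L(x,u)\,dt .
\end{equation}
The input takes values in a nonempty compact set $U\subset R^k$, which need not
be convex, and the final state is free. Our only hypothesis on $f$ and $L$ is
the following.

\begin{assumption}\label{as}
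The functions $f:R^n\times U\to R^n$ and $L:R^n\times U\to R$ are differentiable
in $x$, and $f$, $L$, $f_x$, $L_x$ are continuous on $R^n\times U$. For some
$K>0$, the bound $\|f(x,u)\|\le K(\|x\|+1)$ holds on $R^n\times U$.
\end{assumption}

Hale, Wardi, Jaleel, and Egerstedt \cite{Hale} proposed an algorithm for this
problem that moves a relaxed control towards an approximate minimizer of the
Hamiltonian, with a step size chosen by Armijo's rule \cite{Armijo}. Their main
result, \cite[Proposition 3.4]{Hale}, is that an optimality function $\theta$,
which measures the violation of the Maximum Principle, tends to zero along the
iterates. Besides Assumption \ref{as}, they require that $f_{xx}$ exist and that
$f$, $L$, $f_x$, $L_x$, $f_{xx}$ be locally Lipschitz.

The proof in \cite{Hale} is of second order. It computes the derivative of the
cost along a segment of relaxed controls. It then bounds the second derivative,
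by applying differentiability results of \cite{Polak} twice for ordinary
controls and extending the bound to relaxed controls. A Taylor-expansion lemma
for the Armijo step and an abstract descent theorem complete it. The sequel
\cite{Wardi} refers back to this argument.

The purpose of this paper is to replace all of these steps by the following two,
both proved under Assumption \ref{as} alone.
\begin{itemize}
\item
The costs of the current control and of a trial control are compared directly.
The error in the prediction made by the Hamiltonian is the integral of a single
product. For a step $\lambda$, one factor is $O(\lambda)$ and the other tends to
zero by uniform continuity.
\item
For each $\varepsilon>0$, one fixed step passes the Armijo test at every control
with $\theta\le-\varepsilon$. This shows at once that the line search terminates
and that only finitely many iterates have $\theta\le-\varepsilon$.
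\end{itemize}
No linearized state equation, second variation, approximation by ordinary
controls, or weak-star compactness is involved.

The tools are classical, and the contribution is the short argument assembled
from them. Expressing a cost increment through the Hamiltonian by integration by
parts is due to Rozonoer \cite{Rozonoer}. Estimates of such increments underlie
the strong-variation method of Mayne and Polak \cite{Mayne}, and the step-size
argument below is a form of Polak's sufficient-descent principle \cite{Polak}.
The algorithm is of conditional-gradient type \cite{Frank}. Earlier descent
methods on relaxed controls appear in \cite{Warga77,Chrys}. For
conditional-gradient methods in finite dimensions it is known that a line search
does not require a Lipschitz gradient \cite{Malitsky,Yagishita}.

The recent analyses closest to ours concern other algorithms.
Ref.~\cite[Section 3.2]{Li} bounds the cost increment for ordinary controls,
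assuming twice-differentiable dynamics with Lipschitz bounds.
Ref.~\cite{Chert} obtains an increment formula for nonlocal continuity equations
by linearizing the flow with a quadratic remainder, assuming Lipschitz
derivatives. Ref.~\cite{Wachsmuth} combines an exact increment formula for a
linear elliptic equation with an analysis of the last rejected Armijo step. The
proof below needs none of these additional devices.

Section 2 recalls the setting and the Bellman-Gronwall inequality. Section 3
states the algorithm and proves its convergence. Section 4 gives two examples on
the role of second derivatives, and Section 5 concludes the paper.

{\bf Notation:} Controls, viewed as functions of time, are set in boldface, and
their values are set in lightface. The argument $t$ is usually omitted. Norms
are Euclidean norms or the induced operator norms, and the derivatives $L_x$ and
$H_x$ are row vectors.

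\section{Review of Established Results}

\subsection{Relaxed Controls}

A relaxed control $\bmu$ assigns to each $t\in[0,T]$ a Borel probability measure
$\mu(t)$ on $U$, in such a way that $\int_U\phi\,d\mu(t)$ is measurable in $t$
for every continuous $\phi$; see \cite{Warga72}. Relaxed controls form a convex
set ${\bf M}$, and ordinary controls are identified with those whose values are
Dirac measures.

Let $H(x,u,p):=p^\top f(x,u)+L(x,u)$ be the Hamiltonian. A measure written in
place of $u$ denotes an average, as in $f(x,\mu):=\int_U f(x,u)\,d\mu(u)$. Such
averages are affine in the measure and inherit any bound that is uniform in $u$.
By Assumption \ref{as} and the compactness of $U$, averaging commutes with
differentiation in $x$.

The state, costate, and cost of $\bmu\in{\bf M}$ are defined by
\begin{align}
\dot x&=f(x,\mu), & x(0)&=x_0,\label{eq:state}\\
\dot p&=-H_x(x,\mu,p)^\top, & p(T)&=0,\label{eq:costate}
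\end{align}
and $J(\bmu):=\int_0^T L(x,\mu)\,dt$. The right-hand sides of
\eqref{eq:state} and \eqref{eq:costate} are measurable in $t$ and, uniformly in
$t$, locally Lipschitz and of linear growth in the respective unknowns. Each
equation therefore has a unique absolutely continuous solution on $[0,T]$.

With $x$ and $p$ belonging to $\bmu$, define
\begin{equation}\label{eq:theta}
D(\bmu,\bnu):=\int_0^T\big(H(x,\nu,p)-H(x,\mu,p)\big)dt,
\qquad
\theta(\bmu):=\inf_{\bnu\in{\bf M}}D(\bmu,\bnu).
\end{equation}
This $\theta$ is the optimality function of \cite{Hale}, where the infimum is
written as a minimum; we do not use its attainment. It is finite because $x$ and
$p$ are continuous and $U$ is compact, and it is nonpositive because
$D(\bmu,\bmu)=0$.

\subsection{The Bellman-Gronwall Inequality}

If $w:[0,T]\to R^n$ is absolutely continuous and $a,b\ge0$, then
\begin{equation}\label{eq:gron}
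\|\dot w\|\le a(\|w\|+b)\ \text{ a.e.}
\quad\Longrightarrow\quad
\|w(t)\|+b\le(\|w(\tau)\|+b)\,e^{aT}
\end{equation}
for all $t,\tau\in[0,T]$. Indeed, $\rho:=\|w\|+b$ satisfies
$|\dot\rho|\le a\rho$ a.e., so $e^{-at}\rho$ is nonincreasing and $e^{at}\rho$
is nondecreasing.

\section{The Algorithm and Its Convergence}

Fix $\alpha,\beta,\eta\in(0,1)$. For $\bmu,\bnu\in{\bf M}$ and $\lambda\in[0,1]$,
write $\bmu_\lambda:=\bmu+\lambda(\bnu-\bmu)$. The following is Algorithm 3.3 of
\cite{Hale}.

\begin{algo}\label{alg}
The successor $\bmu_{\rm next}$ of $\bmu\in{\bf M}$ is obtained as follows.\\
Step 0: If $\theta(\bmu)=0$, return $\bmu_{\rm next}=\bmu$.\\
Step 1: Solve \eqref{eq:state} and then \eqref{eq:costate}.\\
Step 2: Pick any $\bnu\in{\bf M}$ with $D(\bmu,\bnu)\le\eta\theta(\bmu)$.\\
Step 3: Find the largest $\lambda\in\{1,\beta,\beta^2,\ldots\}$ such that
\begin{equation}\label{eq:armijo}
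J(\bmu_\lambda)-J(\bmu)\le\alpha\lambda\eta\,\theta(\bmu).
\end{equation}
Step 4: Return $\bmu_{\rm next}=\bmu_\lambda$.
\end{algo}

Step 2 can always be carried out, since $\theta(\bmu)<\eta\theta(\bmu)$ when
$\theta(\bmu)<0$. The main result is the following.

\begin{proposition}\label{main}
Under Assumption \ref{as}, Step 3 of Algorithm \ref{alg} terminates whenever it
is reached. For every initial control and all choices made in Step 2, the
iterates $\bmu^{j+1}=(\bmu^{j})_{\rm next}$ satisfy
\[
\lim_{j\to\infty}\theta(\bmu^{j})=0 .
\]
\end{proposition}

We first compare the cost of a trial control with the value predicted by $D$.

\begin{lemma}\label{lem}
Under Assumption \ref{as}, $J$ is bounded on ${\bf M}$, and there is a function
$r$ with $r(\lambda)\to0$ as $\lambda\downarrow0$ such that
\begin{equation}\label{eq:est}
\big|J(\bmu_\lambda)-J(\bmu)-\lambda D(\bmu,\bnu)\big|\le\lambda\,r(\lambda)
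\end{equation}
for all $\bmu,\bnu\in{\bf M}$ and all $\lambda\in(0,1]$.
\end{lemma}

{\it Proof.}
By \eqref{eq:gron}, every state trajectory stays in the closed ball $B$ of
radius $(\|x_0\|+1)e^{KT}$ about the origin. Let $C>0$ bound $\|f\|$, $|L|$,
$\|f_x\|$, $\|L_x\|$ on $B\times U$, and put $E:=e^{CT}$. Then $|J|\le CT$.

Let $x$ and $p$ belong to $\bmu$, let $y$ be the state of $\bmu_\lambda$, and
put $z:=y-x$. We have $\|\dot p\|\le C(\|p\|+1)$ and
\[
\|\dot z\|=\big\|f(y,\mu)-f(x,\mu)+\lambda\big(f(y,\nu)-f(y,\mu)\big)\big\|
\le C(\|z\|+2\lambda).
\]
Since $p(T)=z(0)=0$, \eqref{eq:gron} gives
\begin{equation}\label{eq:bounds}
\|p\|+1\le E,\qquad \|z\|\le2E\lambda .
\end{equation}

By \eqref{eq:state} and \eqref{eq:costate}, almost everywhere,
\[
L(y,\mu_\lambda)-L(x,\mu)+\frac{d}{dt}\big(p^\top z\big)
=H(y,\mu_\lambda,p)-H(x,\mu,p)-H_x(x,\mu,p)z .
\]
Integrate this over $[0,T]$, noting that $p^\top z$ vanishes at both ends, and
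subtract
$\lambda D(\bmu,\bnu)=\int_0^T\big(H(x,\mu_\lambda,p)-H(x,\mu,p)\big)dt$.
The result is
\begin{align}
&J(\bmu_\lambda)-J(\bmu)-\lambda D(\bmu,\bnu)\nonumber\\
&\qquad=\int_0^T\big(H(y,\mu_\lambda,p)-H(x,\mu_\lambda,p)
-H_x(x,\mu,p)z\big)dt.\label{eq:id}
\end{align}
At each fixed $t$, the mean value theorem shows that the integrand equals
\begin{equation}\label{eq:prod}
\big(H_x(\xi,\mu_\lambda,p)-H_x(x,\mu,p)\big)\,z
\end{equation}
for some $\xi\in B$ on the segment from $x$ to $y$. We only bound this quantity
pointwise, so $\xi$ need not be measurable in $t$.

On the compact set $B\times U\times\{q:\|q\|+1\le E\}$, the function $H_x$ is
bounded by $CE$ and is uniformly continuous. Let $\omega$ be its modulus of
continuity in the first variable on this set. In $H_x(\xi,\mu_\lambda,p)$,
replacing $\mu_\lambda$ by $\mu$ changes the value by at most $2CE\lambda$.
Replacing $\xi$ by $x$ then changes it by at most $\omega(2E\lambda)$, by
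\eqref{eq:bounds}. Hence \eqref{eq:est} holds with
\begin{equation}\label{eq:r}
r(\lambda):=2TE\,\big(2CE\lambda+\omega(2E\lambda)\big),
\end{equation}
which is independent of $\bmu$ and $\bnu$ and tends to zero with $\lambda$.
\hfill$\Box$

\medskip
{\it Proof of Proposition \ref{main}.}
Given $\varepsilon>0$, fix $s\in\{1,\beta,\beta^2,\ldots\}$ with
$r(s)\le(1-\alpha)\eta\varepsilon$. If $\theta(\bmu)\le-\varepsilon$, then Step 2
and \eqref{eq:est} give
\begin{equation}\label{eq:pass}
J(\bmu_s)-J(\bmu)\le s\big(\eta\theta(\bmu)+(1-\alpha)\eta\varepsilon\big)
\le\alpha s\eta\,\theta(\bmu).
\end{equation}
Thus $s$ passes the test \eqref{eq:armijo}. So Step 3 terminates with
$\lambda\ge s$, and the iteration lowers $J$ by at least
$\alpha s\eta\varepsilon$. As $\varepsilon$ is arbitrary, Step 3 terminates
whenever $\theta(\bmu)<0$.

No iteration raises $J$, and $|J|\le CT$. Therefore
$\theta(\bmu^{j})\le-\varepsilon$ for at most $2CT/(\alpha s\eta\varepsilon)$
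indices $j$. Since $\theta\le0$, the limit follows.
\hfill$\Box$

\medskip
Two further conclusions of \cite{Hale} can be read off this proof.

1). {\it Quadratic descent.} Suppose in addition that $f_x$ and $L_x$ are
locally Lipschitz, as in \cite{Hale}. Then \eqref{eq:r} gives
$r(\lambda)\le A\lambda$ for some $A>0$, so we may take
$s\ge\min\{1,\beta(1-\alpha)\eta\varepsilon/A\}$. When $\theta(\bmu)<0$, choose
$\varepsilon=|\theta(\bmu)|$, which is at most $2TCE$. This yields
\[
J(\bmu_{\rm next})-J(\bmu)\le-c\,\theta(\bmu)^2
\]
for a constant $c>0$ independent of $\bmu$, which is an estimate of the form
\cite[Eq.~(30)]{Hale}. In particular, $\sum_j\theta(\bmu^{j})^2<\infty$ in this
case.

2). {\it Ordinary controls.} Suppose that Assumption \ref{as} holds, $U$ is
convex, $f$ is affine in $u$, and $L$ is convex in $u$. Algorithm 3.6 of
\cite{Hale} works with ordinary controls ${\bf u}$ and ${\bf v}$ in the roles of
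$\bmu$ and $\bnu$, and uses ${\bf u}+\lambda({\bf v}-{\bf u})$ in place of
$\bmu_\lambda$ in Steps 3 and 4. This control has the same state as
$\bmu_\lambda$ because $f$ is affine, and no larger cost because $L$ is convex.
Hence \eqref{eq:pass} holds for it too, and the rest of the proof is unchanged.

\section{Examples}

In both examples $n=1$, $T=1$, $x_0=0$, and $f(x,u)=u$. The direction $\bnu$
minimizes the Hamiltonian exactly, so it is a valid choice in Step 2.

\subsection{A Cost without a Second Derivative}

Let $U=\{-1,1\}$ and $L(x,u)=\max\{x,0\}^2$. These data satisfy all the
hypotheses of \cite{Hale}. For the constant control $1$ we have $x=t$ and
$p=1-t^2$, so we take for $\bnu$ the constant control $-1$. The state of
$\bmu_\lambda$ is $(1-2\lambda)t$, and
\[
J(\bmu_\lambda)=\tfrac13\max\{1-2\lambda,0\}^2 .
\]
This function has no second derivative at $\lambda=1/2$. Thus the intermediate
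assertion in \cite{Hale} that $\lambda\mapsto J(\bmu_\lambda)$ is twice
continuously differentiable can fail under the hypotheses made there. A
Lipschitz bound on the first derivative would serve the same purpose in that
argument. In the proof of Section 3 the question does not arise.

\subsection{A Cost without a Quadratic Bound}

Let $U=\{0,1\}$ and $L(x,u)=|x|^{3/2}-x$. These data satisfy Assumption
\ref{as}, but $L_x$ is not Lipschitz near $x=0$. For the constant control $0$ we
have $x=0$ and $p=t-1$, so we take for $\bnu$ the constant control $1$. Then
$D(\bmu,\bnu)=\theta(\bmu)=-1/2$, the state of $\bmu_\lambda$ is $\lambda t$,
and
\[
J(\bmu_\lambda)-J(\bmu)-\lambda D(\bmu,\bnu)=\tfrac25\lambda^{3/2}.
\]
The error is not $O(\lambda^2)$, so an argument that rests on a quadratic
remainder does not cover this problem. Proposition \ref{main} does.

\section{Conclusions}

The convergence theorem of \cite{Hale} follows from the identity \eqref{eq:id},
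whose integrand is the product \eqref{eq:prod}, and from testing one fixed step
for each tolerance. The argument is of first order throughout. For a compact
control set and dynamics of linear growth, it requires only joint continuity of
the data and of their first derivatives in the state. When those derivatives are
locally Lipschitz, it also gives the quadratic descent estimate.

\end{document}
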